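# The Shapley Value of Inconsistency Measures and the Treewidth of the Conflict Graph: Tight Bounds under ETH

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Shapley value of a fact tells how much of the inconsistency of a database is due to that fact. Livshits and Kimelfeld computed it in polynomial time for sets of functional dependencies (FDs) with a left-hand-side chain, and asked whether bounded treewidth helps in the other cases. We answer this question for exact computation and the treewidth $k$ of the conflict graph. The answer covers every fixed FD set and each of their five measures, and it is tight under the Exponential Time Hypothesis (ETH). Our main result is a trichotomy for the cost of a cardinality repair. Outside the chain case, the optimal dependence on $k$ under ETH is $2^{\Theta(k\log k)}$ when a cardinality repair can be found in polynomial time, and $2^{2^{\Theta(k)}}$ otherwise. The $2^{O(k\log k)}$ algorithm rests on a rank bound that comes from the Euler characteristic of convex polytopes. For the drastic measure and the number of repairs, the optimal dependence under ETH is $2^{\Theta(k)}$ outside the chain case.

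## 1. Introduction

An inconsistency measure expresses by a single number how badly a database violates its integrity constraints. Such measures originate in knowledge representation, where Hunter and Konieczny [HK10] proposed to split the number among the individual statements by means of the Shapley value [Sha53]. In a database, the share of a fact suggests how urgently that fact should be inspected.

**Example 1.1.** Take the facts $f_1=(\text{Ann},\text{van})$, $f_2=(\text{Ann},\text{truck})$ and $f_3=(\text{Bo},\text{truck})$, with the functional dependencies (FDs) $\text{driver}\to\text{vehicle}$ and $\text{vehicle}\to\text{driver}$. Joining every two facts that violate an FD gives the *conflict graph*, here the path $f_1f_2f_3$. One deletion restores consistency, and the Shapley value divides this unit cost into $1/6$, $2/3$ and $1/6$. ◊

Livshits and Kimelfeld [LK22] studied the complexity of this value for five measures (see also the survey [BKLM23]). The number $\mathcal I_{\mathsf{MI}}$ of violations and the number $\mathcal I_{\mathsf P}$ of problematic facts are always tractable. The other three are the drastic measure $\mathcal I_{\mathsf d}$, the number $\mathcal I_{\mathsf{MC}}$ of repairs, and the cost $\mathcal I_{\mathsf R}$ of a cardinality repair. For these, their dynamic programs need the left-hand sides (lhs) of the FDs to form a chain. They asked whether properties of the data, such as bounded treewidth, affect the complexity.

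In this article we determine how far the treewidth $k$ of the conflict graph extends their tractability results. Table 1 gives the answer. Its columns are those of the table in [LK22]. In particular, *simplifiable* is the condition of Livshits, Kimelfeld and Roy [LKR20] under which a cardinality repair can be found in polynomial time.

| | lhs chain | no lhs chain, simplifiable | other |
|---|---|---|---|
| $\mathcal I_{\mathsf{MI}}$, $\mathcal I_{\mathsf P}$ | PTime | PTime | PTime |
| $\mathcal I_{\mathsf d}$, $\mathcal I_{\mathsf{MC}}$ | PTime | $2^{\Theta(k)}$ | $2^{\Theta(k)}$ |
| $\mathcal I_{\mathsf R}$ | PTime | $2^{\Theta(k\log k)}$ | $2^{2^{\Theta(k)}}$ |

**Table 1.** Time to compute the exact Shapley value, up to a polynomial factor. The PTime entries are from [LK22]. The lower bounds assume ETH and hold for every FD set of the column.

The last row is our main result. The measure $\mathcal I_{\mathsf R}$ itself can always be computed with a single-exponential dependence on $k$. Under ETH, its Shapley value admits such a dependence only in the chain case. The middle entry concerns the FD sets, such as that of Example 1.1, whose complexity was left open in [LK22] even without a parameter. Both of its bounds need an argument beyond standard dynamic programming. The lower bound makes a bipartite matching simulate network reliability, although the Shapley value treats all facts alike and none of them is certain. The upper bound expresses the repair cost through the nonemptiness of a convex polytope, and then uses the additivity of the Euler characteristic.

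We are not aware of earlier treewidth bounds for these Shapley values. Aziz and de Keijzer [AK14] studied matching games whose players are vertices, whereas ours are edges. Amarilli and Monet [AM22] related treewidth to the probability that a random edge set is a matching, a quantity that corresponds to $\mathcal I_{\mathsf d}$. Mannens and Nederlof [MN23] proved $2^{\Theta(k\log k)}$ bounds for the Tutte polynomial, including the count of connected edge sets. Our Lemma 5.2 is a variant of their lower bound.

We borrow several techniques. The compression of tables by linear algebra follows the rank-based approach [BCKN15]. Our rank bound was suggested by the signed decompositions of polymatroid polytopes of Derksen and Fink [DF10], and by the polynomials for bipartite perfect matching of Beniamini and Nisan [BN21]. Passing a binary index through a separator of logarithmic size is a known route to doubly exponential lower bounds [MM16, LM17].

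Section 2 fixes the terminology, and Section 3 prepares three tools. Section 4 treats $\mathcal I_{\mathsf d}$ and $\mathcal I_{\mathsf{MC}}$. Section 5 proves the trichotomy for $\mathcal I_{\mathsf R}$, and Section 6 lists what remains open.

## 2. Preliminaries

### 2.1. Database Concepts

A database $D$ is a finite set of facts over one relational schema, and $\Delta$ is a set of FDs over that schema. The *conflict graph* has vertex set $D$ and joins two facts if together they violate $\Delta$. Its independent sets are the consistent subsets of $D$. A *repair* is a maximal consistent subset, and a *cardinality repair* is a largest one.

We say that $\Delta$ *has an lhs chain* if it is equivalent to an FD set whose left-hand sides are totally ordered by inclusion.

A pair $(X,Y)$ of attribute sets is *removable* if $X\cup Y\neq\emptyset$, the two sets have the same closure under $\Delta$, and the left-hand side of every nontrivial FD contains $X$ or $Y$. A *simplification step* erases the attributes of a removable pair from all FDs, and its result is written $\Delta-XY$. We call $\Delta$ *simplifiable* if some sequence of steps leaves only trivial FDs.

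A *fact-wise reduction* from $\Delta'$ to $\Delta$ is an injective polynomial-time map on facts that preserves both conflict and absence of conflict. It therefore preserves the conflict graph. We use two known results.

**Theorem 2.1** ([LK17]). *If $\Delta$ has no lhs chain, then there is a fact-wise reduction from $\{A\to B,\ B\to A\}$ over $(A,B)$ to $\Delta$.*

Hence, for such $\Delta$, the line graph of any simple bipartite graph can be realized as a conflict graph in polynomial time.

**Theorem 2.2** ([LKR20]). *If $\Delta$ is not simplifiable, then there is a fact-wise reduction to $\Delta$ from one of the following FD sets over $(A,B,C)$:*

$$\Delta_1=\{A\to B,\ B\to C\},\qquad \Delta_2=\{A\to C,\ B\to C\},$$

$$\Delta_3=\{AB\to C,\ C\to B\},\qquad \Delta_4=\{AB\to C,\ AC\to B,\ BC\to A\}.$$

### 2.2. Shapley Value

Let $n=|D|$, and let $\mathcal I$ map subsets of $D$ to numbers. The Shapley value of $f\in D$ is

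$$\mathrm{Shapley}(D,\Delta,f,\mathcal I)=\sum_{S\subseteq D\setminus\{f\}}\frac{|S|!\,(n-|S|-1)!}{n!}\big(\mathcal I(S\cup\{f\})-\mathcal I(S)\big).$$

The values of all facts sum to $\mathcal I(D)-\mathcal I(\emptyset)$. The coefficient of $S$ equals $\int_0^1p^{|S|}(1-p)^{n-1-|S|}\,dp$. So the Shapley value is the integral over $p\in[0,1]$ of the expected contribution of $f$ to a set that contains each other fact independently with probability $p$ [Owe72].

### 2.3. Complexity

The schema and $\Delta$ are fixed, and hidden constants may depend on them. The input is $(D,f)$, and $k$ denotes the treewidth of the conflict graph. Algorithms are deterministic. See [C+15] for tree decompositions. A decomposition of width at most $2k+1$ can be found in time $2^{O(k)}n^{O(1)}$ [Kor21].

We use the following consequences of ETH.

- **(E1)** The independence number of an $N$-vertex graph cannot be computed in time $2^{o(N)}$ [IPZ01].
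- **(E2)** Given a graph on $[r]\times[r]$, one cannot decide in time $2^{o(r\log r)}$ whether it has a clique of the form $\{(i,\phi(i)):i\in[r]\}$ [LMS18].
- **(E3)** The perfect matchings of a simple bipartite graph with $N$ vertices and $O(N)$ edges cannot be counted in time $2^{o(N)}$ [Cur18].

Square brackets around a statement denote its truth value, $0$ or $1$.

## 3. The Shapley Value on Conflict Graphs

Let $G$ be the conflict graph, and let $\alpha(S)$ be the independence number of $G[S]$. The three measures that concern us depend only on $G$:

- $\mathcal I_{\mathsf d}(S)$ is $0$ if $S$ is independent and $1$ otherwise.
- $\mathcal I_{\mathsf{MC}}(S)$ is the number of maximal independent sets of $G[S]$.
- $\mathcal I_{\mathsf R}(S)=|S|-\alpha(S)$.

**Preliminary analysis.** The first tool restates an observation of [LK22, Section 3]. It follows by grouping the sets $S$ by size.

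**Observation 3.1.** *Let $a_m(G)$ be the sum of $\mathcal I(S)$ over the $m$-element sets $S\subseteq V(G)$. The Shapley value of $f$ is*

$$\sum_{m=0}^{n-1}\frac{m!\,(n-m-1)!}{n!}\big(a_{m+1}(G)-a_{m+1}(G-f)-a_m(G-f)\big).$$

The second tool gives different facts different probabilities without raising the treewidth. Write $\mathrm{Sh}(G,f)$ for the Shapley value under $\mathcal I_{\mathsf R}$. A *tail* of length $r\ge0$ at a vertex $v_0$ is a path $v_0v_1\cdots v_r$ in which $v_1,\dots,v_r$ are new.

**Lemma 3.2.** *Fix $c$. Let $W_1,\dots,W_c$ be disjoint subsets of $V(G)\setminus\{f\}$. Let $\rho(p;s_1,\dots,s_c)$ be the expectation of $\alpha(S\cup\{f\})-\alpha(S)$, where $S$ independently contains each vertex of $W_i$ with probability $s_i$ and each remaining vertex other than $f$ with probability $p$. The polynomial $\rho$ can be computed in polynomial time with an oracle for $\mathrm{Sh}$. Every query graph is $G$ with one tail at each vertex of $\{f\}\cup W_1\cup\dots\cup W_c$.*

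*Proof.* If $x\in S$ has no neighbor in $S$ except possibly $y$, then

$$\alpha(S)=1+\alpha(S\setminus\{x,y\}).\tag{1}$$

Consider a tail $v_0\cdots v_r$ whose vertices all have probability $p$. Call $v_i$ *live* if $v_i\in S$ and either $i=r$ or $v_{i+1}$ is not live. Apply (1) repeatedly, starting at the far end. The tail adds to $\alpha$ the number of live vertices among $v_1,\dots,v_r$, and $v_0$ stays in the set exactly when it is live. The probability $\lambda_r$ of the latter event satisfies $\lambda_0=p$ and $\lambda_r=p(1-\lambda_{r-1})$, so

$$\lambda_r(p)=p\,\frac{1-(-p)^{r+1}}{1+p}.$$

For fixed $p\in(0,1)$ these numbers are pairwise distinct.

Attach tails of length $r_i$ at the vertices of $W_i$, and give every vertex probability $p$. The expected contribution of $f$ to $\alpha$ is then the polynomial

$$\rho_0(p)=\rho\big(p;\lambda_{r_1}(p),\dots,\lambda_{r_c}(p)\big).$$

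Now attach also a tail of length $j$ at $f$, and let $\rho_j(p)$ be the expected contribution of its last vertex. By (1) we have $\rho_j=1-p\rho_{j-1}$, and so $\rho_j=\sum_{i<j}(-p)^i+(-p)^j\rho_0$. The oracle returns $1-\int_0^1\rho_j\,dp$, from which we obtain $\int_0^1p^j\rho_0\,dp$. The Hilbert matrix is nonsingular, so polynomially many of these moments determine $\rho_0$.

Do this for all $(r_1,\dots,r_c)\in\{0,\dots,n\}^c$. For each fixed rational $p\in(0,1)$ we then know $\rho(p;\cdot)$ on a grid of side $n+1$, and we interpolate it. Finally we interpolate in $p$. ∎

The third tool reduces degrees. Our multigraphs have no loops and no isolated vertices. An ordering $e_1,\dots,e_m$ of the edges has *width* at most $w$ if, for every $j$, at most $w$ vertices are incident both with an edge up to $e_j$ and with a later edge.

The *unfolding* of an ordered multigraph has a node $(v,e)$ for each edge $e$ and each end $v$ of $e$. For each $v$, *path edges* join the nodes $(v,e)$ into a path, following the ordering. For each $e=uv$, a *cross edge* joins $(u,e)$ and $(v,e)$.

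**Observation 3.3.** *The unfolding is a simple graph of maximum degree at most $3$ and treewidth at most $w+1$.*

*Proof.* The $j$th bag contains the two nodes of $e_j$. For each vertex that has both an edge before $e_j$ and an edge from $e_j$ on, it also contains the last node of that vertex before $e_j$. These bags form a path decomposition and have size at most $w+2$. ∎

## 4. Measures $\mathcal I_{\mathsf d}$ and $\mathcal I_{\mathsf{MC}}$: The Single-Exponential Measures

Known techniques suffice for these two measures.

**Theorem 4.1.** *Let $\mathcal I\in\{\mathcal I_{\mathsf d},\mathcal I_{\mathsf{MC}}\}$. For every $\Delta$, the value $\mathrm{Shapley}(D,\Delta,f,\mathcal I)$ can be computed in time $2^{O(k)}n^{O(1)}$. If $\Delta$ has no lhs chain, then under ETH it cannot be computed in time $2^{o(k)}n^{O(1)}$.*

*Proof.* For the algorithms we use Observation 3.1. For $\mathcal I_{\mathsf d}$ we count independent sets by size. For $\mathcal I_{\mathsf{MC}}$ we count, by $|S|$, the pairs $I\subseteq S$ in which $I$ is independent and dominates $S\setminus I$. The usual dynamic program does both with at most four states per bag vertex: outside $S$, in $I$, already dominated, and not yet dominated.

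For the lower bounds we use Theorem 2.1 and (E3). Let $H$ be bipartite, with $N$ vertices and $O(N)$ edges, and let $m_j$ be its number of matchings of size $j$. The reduction in [LK22, Section 5.1] recovers all $m_j$ from Shapley values under $\mathcal I_{\mathsf d}$ on databases with $O(N)$ facts. This settles $\mathcal I_{\mathsf d}$.

For $\mathcal I_{\mathsf{MC}}$, let $H_r$ be $H$ with a path of $r$ edges attached at every vertex. It has $\sum_jm_jF_{r+1}^{2j}F_{r+2}^{N-2j}$ matchings, where the $F_i$ are the Fibonacci numbers. The ratios $F_{r+1}/F_{r+2}$ are distinct, so these totals for $r=0,\dots,N$ determine all $m_j$.

Add a pendant edge at every vertex of $H_r$. The maximal matchings of the resulting graph correspond bijectively to the matchings of $H_r$. Their number is one more than the sum of the Shapley values in its line graph. That line graph has treewidth $O(N)$, because removing the edges of $H$ leaves a forest of maximum degree at most $3$. ∎

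## 5. Measure $\mathcal I_{\mathsf R}$: Three Levels of Complexity

### 5.1. Trichotomy

**Theorem 5.1.** *Let $\Delta$ be a set of FDs, and consider the computation of $\mathrm{Shapley}(D,\Delta,f,\mathcal I_{\mathsf R})$.*

1. *If $\Delta$ has an lhs chain, then polynomial time suffices* [LK22].
2. *If $\Delta$ has no lhs chain and is simplifiable, then time $2^{O(k\log k)}n^{O(1)}$ suffices. Under ETH, time $2^{o(k\log k)}n^{O(1)}$ does not.*
3. *Otherwise, time $2^{2^{O(k)}}n^{O(1)}$ suffices. Under ETH, time $2^{2^{o(k)}}n^{O(1)}$ does not, and neither does time $n^{2^{o(k)}}$.*

We prove the two lower bounds first, and then give the algorithms.

### 5.2. Hardness Side: FD Sets without an LHS Chain

Consider a multigraph with two distinct terminals $a$ and $b$. Let $\mathrm{Rel}(x)$ be the probability that $a$ and $b$ are connected when every edge is kept independently with probability $x$. The next lemma is close to a result of [MN23], and we prove directly the form that we need.

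**Lemma 5.2.** *Under ETH, the polynomial $\mathrm{Rel}$ cannot be computed in time $2^{o(w\log w)}m^{O(1)}$, given a multigraph with $m$ edges and an edge ordering of width $w$.*

*Proof.* Suppose that it can. We first compute a coefficient of the chromatic polynomial, and then use that coefficient to contradict (E2).

*Step 1.* Let $J$ be a graph with $N$ vertices, a given vertex cover of size $c$, and a vertex $a$. Join a new vertex $b$ to every vertex of $J$ by $j$ parallel edges. Listing consecutively the edges at each vertex of $J$ outside the cover gives an ordering of width at most $c+2$. We have

$$1-\mathrm{Rel}(x)=\sum_{i=1}^N P_i(x)(1-x)^{ij},$$

where $P_i(x)$ is the probability that the component of $a$ in the random subgraph of $J$ has $i$ vertices. For fixed $x\in(0,1)$, the choices $j=1,\dots,N$ give a nonsingular Vandermonde system. We can thus evaluate, and then interpolate,

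$$P_N(x)=\sum_{A}x^{|A|}(1-x)^{|E(J)|-|A|},$$

where $A$ ranges over the connected spanning edge sets of $J$. This gives their number for every size, and hence $L(J)=\sum_A(-1)^{|A|}$. By Whitney's expansion, $L(J)$ is the linear coefficient of the chromatic polynomial of $J$. So $L(J)$ is computable in time $2^{o(c\log c)}N^{O(1)}$.

*Step 2.* Let $\Gamma$ be a graph on $[r]\times[r]$. Take the vertex set $X=\{x_i,y_i,c_i,d_i:i\in[r]\}$. Make the $2r$ vertices $c_i,d_i$ a clique, join every $x_i$ to every $d_j$, and join every $y_i$ to every $c_j$.

Call an ordered pair of distinct vertices $(i,j),(i',j')$ of $\Gamma$ *bad* if $i=i'$ or the two are nonadjacent. Each bad pair gives a *test* $\{x_i,c_j,y_{i'},d_{j'}\}$. Let $\mu$ be the number of tests. Obtain $J_{g,h}$ by adding $g$ vertices with neighborhood $X$ and, for each test, $h$ vertices whose neighborhood is that test. The set $X$ is a vertex cover of size $4r$.

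Group the proper $q$-colorings by the partition $\pi$ of $X$ into color classes. Each test meets two, three or four classes. Let $n_i$ be the number of tests that meet $i$ classes of $\pi$. The chromatic polynomial is

$$\sum_\pi q(q-1)\cdots(q-|\pi|+1)\,(q-|\pi|)^g\prod_{i=2}^4(q-i)^{hn_i},$$

where $\pi$ ranges over the partitions of $X$ into independent sets. With $W_\pi=2^{n_2}3^{n_3}4^{n_4}$, this gives

$$L(J_{g,h})=(-1)^{g+\mu h}\sum_\pi(-1)^{|\pi|-1}(|\pi|-1)!\;|\pi|^g\,W_\pi^h.$$

Since $n_2+n_3+n_4=\mu$, the number $W_\pi$ determines $(n_2,n_3,n_4)$ and has at most $(\mu+1)^2$ possible values. Let $g$ and $h$ vary over polynomial ranges. Solving Vandermonde systems in the two exponents gives the number of partitions with any prescribed $|\pi|$ and $W_\pi$.

A partition with $2r$ classes puts each $x_i$ with some $c_{\phi(i)}$ and each $y_i$ with some $d_{\psi(i)}$, and every pair $(\phi,\psi)$ occurs. It has $n_2=0$ exactly when no pair $(i,\phi(i)),(i',\psi(i'))$ is bad. This means that $\phi=\psi$ and that $\{(i,\phi(i)):i\in[r]\}$ is a clique. We have decided the problem of (E2) in time $2^{o(r\log r)}$, a contradiction. ∎

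In the line graph of a bipartite graph, $\alpha$ is the matching number $\nu$. To simulate reliability, we need some edges to be random while the others are certain. Lemma 3.2 gives a separate probability only to pendant edges, since a tail at another edge may take us out of the class of line graphs. The following gadget overcomes this restriction.

**Lemma 5.3.** *Let $H$ be a simple bipartite graph, and let $f$ be an edge with an end of degree one. Let $F$ be a set of other edges such that $F\cup\{f\}$ is a matching. Let $\theta(x)$ be the expectation of $\nu(S\cup\{f\})-\nu(S)$, where $S$ contains each edge of $F$ independently with probability $x$ and contains all edges outside $F\cup\{f\}$.*

*Then $\theta$ can be computed in polynomial time with an oracle for $\mathrm{Sh}$. Every query is the line graph of a graph obtained from $H$ by subdividing the edges of $F$ twice and attaching at most one path at each vertex.*

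*Proof.* Replace each $uv\in F$, with $u$ on the left side, by a path $u\,u'\,v'\,v$. Add a pendant edge at each of these four vertices. The pendant edges form four classes, according to the role of their vertex. By (1), a pendant edge that is present adds one to $\nu$ and in effect deletes its vertex.

In the line graph, a tail at a pendant edge or at $f$ extends that edge to a longer path. So Lemma 3.2 yields the following polynomial $\Psi(p;s_u,s_{u'},s_{v'},s_v)$. It is the expected contribution of $f$ in the subdivided graph when every other edge has probability $p$ and the vertices of the four roles survive with the indicated probabilities.

Define $\Theta(p,x;s_u,s_v)$ in the same way for $H$ itself, where the edges of $F$ have probability $x$. Our goal is $\theta(x)=\Theta(1,x;1,1)$.

Fix $0<\xi<p<1$, and define $\eta\in(0,p)$ by

$$(1-\xi)(1-\eta)=1-p.\tag{2}$$

Set $s_{u'}=\xi/p$ and $s_{v'}=\eta/p$. Up to an additive term that does not depend on the presence of $f$, the path $u\,u'\,v'\,v$ affects $\nu$ as follows.

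- Suppose that $u'$ and $v'$ survive and $u'v'$ is present. Then the path acts as an edge $uv$ if both $uu'$ and $v'v$ are present, and it has no effect otherwise.
- In every other case, it deletes $u$ if $u'$ survives and $uu'$ is present. Likewise, it deletes $v$ if $v'$ survives and $v'v$ is present.

Thus the path deletes $u$ with probability $\beta_u=\xi(1-\eta)$, and $v$ with probability $\beta_v=\eta(1-\xi)$. It deletes both with probability $\xi\eta(1-p)$, which equals $\beta_u\beta_v$ by (2). So the two deletions are independent.

The path acts as an edge with probability $\xi\eta p$, and it does so only when it deletes neither end. An edge with a deleted end is irrelevant. The path is therefore equivalent to the two deletions together with an independent edge $uv$ of probability

$$x(\xi)=\frac{\xi\eta p}{(1-\beta_u)(1-\beta_v)}=\frac{p\,\xi\,(p-\xi)}{(1-2\xi+p\xi)(1-p+\xi)}.$$

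As $F$ is a matching, we conclude that

$$\Psi(p;s_u,\xi/p,\eta/p,s_v)=\Theta\big(p,x(\xi);\,(1-\beta_u)s_u,\,(1-\beta_v)s_v\big).$$

This holds for $s_u,s_v\in[0,1]$, so it is an identity of polynomials in $s_u$ and $s_v$. Substituting $s_u=1/(1-\beta_u)$ and $s_v=1/(1-\beta_v)$ gives $\Theta(p,x(\xi);1,1)$.

For fixed $p$, the function $x(\xi)$ is a nonconstant quotient of quadratics, so it takes each value at most twice. Hence $2|F|+1$ rational choices of $\xi$ suffice to interpolate in $x$. We then interpolate in $p$ and set $p=1$. ∎

**Proposition 5.4.** *If $\Delta$ has no lhs chain, then under ETH the value $\mathrm{Shapley}(D,\Delta,f,\mathcal I_{\mathsf R})$ cannot be computed in time $2^{o(k\log k)}n^{O(1)}$.*

*Proof.* Take an instance of Lemma 5.2 and turn its unfolding into a digraph. Each path edge becomes two opposite arcs. The cross edge of $e=uv$ is replaced by two new nodes $e',e''$ and five arcs: from $(u,e)$ and $(v,e)$ to $e'$, from $e''$ to $(u,e)$ and $(v,e)$, and a *random arc* from $e'$ to $e''$.

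Let $\hat a$ and $\hat b$ be nodes on the paths of $a$ and $b$. An edge set connects $a$ to $b$ exactly when $\hat b$ is reachable from $\hat a$ after the random arcs of all other edges are removed.

The bipartite graph $H$ has an edge $z^-z^+$ for every node $z$, and an edge $y^+z^-$ for every arc from $y$ to $z$. It also has two new vertices $o,o'$, with edges $f=o\hat a^-$ and $\hat b^+o'$. Let $F$ consist of the edges that come from random arcs. Then $F\cup\{f\}$ is a matching.

Without $f$, the edges $z^-z^+$ form a maximum matching. With $f$, an augmenting path must join $o$ to $o'$, and such paths correspond to directed paths from $\hat a$ to $\hat b$. Hence $\theta=\mathrm{Rel}$.

By Observation 3.3, $H$ has bounded degree and treewidth $O(w)$. The same holds for its modifications in Lemma 5.3, which are bipartite. Their line graphs also have treewidth $O(w)$, as we see by replacing each vertex of a bag with its incident edges. Theorem 2.1 realizes these line graphs as conflict graphs under $\Delta$, and Lemma 5.2 completes the proof. ∎

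The reduction runs in polynomial time for every multigraph, and computing $\mathrm{Rel}$ is #P-hard [Val79]. It therefore also shows #P-hardness in the cases left open in [LK22].

### 5.3. Hardness Side: FD Sets That Are Not Simplifiable

We first identify graphs that are conflict graphs under all of these FD sets.

**Lemma 5.5.** *Suppose that $\Delta$ is not simplifiable. Given a simple graph $J$ of maximum degree at most $3$, we can construct in polynomial time a database whose conflict graph is $J$ with every edge subdivided twice.*

*Proof.* By Theorem 2.2 it suffices to treat $\Delta_1,\dots,\Delta_4$. We use a fact $g_u$ for each vertex $u$, and facts $g_{uv},g_{vu}$ for each edge $e=uv$. The conflicts should form exactly the paths $g_u\,g_{uv}\,g_{vu}\,g_v$. Vertices, edges, $0$ and $1$ are distinct constants.

| | $g_u$ | $g_{uv}$ |
|---|---|---|
| $\Delta_1,\Delta_2$ | $(u,u,0)$ | $(e,u,u)$ |
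| $\Delta_3$ | $(u,0,u)$ | $(e,1,u)$ |
| $\Delta_4$ | $(u,u,u)$ | $(u,u,u)$ with position $c(u,e)$ changed to $v$ |

For $\Delta_1,\Delta_2,\Delta_3$, the first FD is violated exactly by the pairs $\{g_{uv},g_{vu}\}$, and the second exactly by the pairs $\{g_u,g_{uv}\}$.

For $\Delta_4$, let $c$ be a proper $3$-edge-coloring of the bipartite vertex–edge incidence graph of $J$, which exists by König's theorem. Two distinct facts conflict exactly when they agree in two positions. Suppose that the two common values are both $u$. Then the facts are $g_u$ and some $g_{uv}$, because $g_{uv}$ and $g_{uv'}$ with $v\ne v'$ are changed in different positions. If the common values are $u\neq v$, then the facts are $g_{uv}$ and $g_{vu}$. Conversely, $g_u$ and $g_{uv}$ agree outside position $c(u,e)$, while $g_{uv}$ and $g_{vu}$ agree in the distinct positions $c(u,e)$ and $c(v,e)$. ∎

**Proposition 5.6.** *If $\Delta$ is not simplifiable, then under ETH the value $\mathrm{Shapley}(D,\Delta,f,\mathcal I_{\mathsf R})$ cannot be computed in time $n^{2^{o(k)}}$.*

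*Proof.* Let $J$ be a graph on $[N]$ with at least one edge. Put $\ell=\lceil2\log_2N\rceil$, and fix a surjection $t\mapsto e_t$ from $\{0,1\}^\ell$ onto $E(J)$.

*A graph that detects an edge.* The graph $G_0$ consists of a vertex $f$ and the following disjoint cliques:

- $\{b_h^0,b_h^1\}$ for each $h\in[\ell]$;
- $\{z_i,\bar z_i\}$ for each $i\in[N]$;
- a clique $C_{i,t}$ of size $\ell+2$ for each $t$ and each $i\in e_t$.

In addition, a matching joins the vertices of $C_{i,t}$ to $f,\bar z_i,b_1^{t_1},\dots,b_\ell^{t_\ell}$. Let $L$ be the number of listed cliques. For $U\subseteq[N]$, let $S_U$ contain all vertices except $f$ and the $z_i$ with $i\notin U$. We claim that

$$\alpha(S_U\cup\{f\})-\alpha(S_U)=[\,U\text{ contains an edge of }J\,].\tag{3}$$

We have $\alpha(S_U)=L$, since we can take all $b_h^0$, all $\bar z_i$, and all neighbors of $f$.

An independent set of size $L+1$ contains $f$ and one vertex of each clique. So it contains $b_1^{t_1},\dots,b_\ell^{t_\ell}$ for some $t$. For $i\in e_t$, its vertex in $C_{i,t}$ must then be the neighbor of $\bar z_i$, which forces $z_i$ into the set. Hence $e_t\subseteq U$.

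Conversely, suppose that $e_t\subseteq U$. Take $f$, all $b_h^{t_h}$, the $z_i$ with $i\in U$, and the $\bar z_i$ with $i\notin U$. In $C_{i,t}$ take the neighbor of $\bar z_i$. In $C_{i,t'}$ with $t'\neq t$ take the neighbor of $b_h^{t'_h}$, for some $h$ with $t'_h\ne t_h$. This set is independent, which proves (3).

*Reducing the degree.* Order the edges of $G_0$ as follows. Start with the edges $b_h^0b_h^1$. Then, for each $i$, list $z_i\bar z_i$ followed by the edges that meet the cliques $C_{i,t}$, one clique at a time. This ordering has width $O(\ell)$.

In the unfolding, extend the path of each vertex $v$ at one end by a new leaf $v^*$. Subdivide every edge of these extended paths once, and call the result $G_1$. For $S\subseteq V(G_0)$, let $S^*$ contain all vertices of $G_1$ except the $v^*$ with $v\notin S$.

A vertex $v$ of degree $d$ has become a path on $2d+1$ vertices. An independent set has $d+1$ vertices on this path only if it takes $v^*$ and all nodes $(v,e)$. It can always take the $d$ subdivision vertices instead. The cross edges force the vertices $v$ of the first kind to be independent in $G_0$, and they impose no other restriction. Therefore

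$$\alpha_{G_1}(S^*)=\alpha_{G_0}(S)+2|E(G_0)|.$$

Obtain $G_2$ by subdividing every edge of $G_1$ twice. When all the new vertices are present, each subdivided edge adds exactly one to the independence number, whether or not its ends are present.

*The reduction.* Apply Lemma 3.2 to $G_2$, the vertex $f^*$ and the class $W_1=\{z_i^*:i\in[N]\}$. By (3),

$$1-\rho(1;s)=\sum_j I_j\,s^j(1-s)^{N-j},$$

where $I_j$ is the number of independent sets of size $j$ in $J$. This determines the independence number of $J$.

Every query graph is $G_2$ with tails at leaves. It is an induced subgraph of the twice-subdivided version of $G_1$ with tails, and $G_1$ with tails has maximum degree at most $3$. By Lemma 5.5, the query is a conflict graph under $\Delta$. It has $N^{O(1)}$ vertices, and its treewidth is $O(\log N)$ by Observation 3.3. An algorithm with running time $n^{2^{o(k)}}$ would thus compute the independence number in time $2^{N^{o(1)}}$, contradicting (E1). ∎

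### 5.4. Tractability Side

Compute a tree decomposition of $G$ with bags of size at most $K$, where $2\le K\le2k+2$. By Observation 3.1, it suffices to count the vertex sets of each size and each independence number, in $G$ and in $G-f$. Both are conflict graphs, so we describe the computation for $G$.

**Features.** For $P\subseteq V(G)$, let $Q=V(G)\setminus P$, and let $N(P)$ be the set of vertices of $Q$ with a neighbor in $P$. Below, $S$ ranges over the subsets of $P$ and $T$ over the subsets of $Q$.

A *feature* is a $\{0,1\}$-valued function of $S$. A list $\Phi$ of features *spans* a function $F(S,T)$ if, for every $T$ and every value $z$, the function $S\mapsto[F(S,T)=z]$ is an integer combination of $\Phi$. A list of at most $R$ features is *explicit* if all its features can be evaluated on a given $S$ in time $(Rn)^{O(1)}$. Three rules follow from the definition.

- **(R1)** If $\Phi$ spans $F$, then it spans $(S,T)\mapsto F(S,\emptyset)$, and it spans every function determined by $F(S,T)$ and $T$.
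- **(R2)** If $\Phi$ spans $F$ and $\Phi'$ spans $F'$, then the list $\Phi\Phi'$ of pairwise products spans $(F,F')$.
- **(R3)** A function of $S$ alone with $r$ possible values is spanned by $r$ features.

**Lemma 5.7.** *Suppose that, for every $P$ with $|N(P)|\le K$, we have an explicit list of at most $R$ features that spans $\alpha(S\cup T)$. Then the vertex sets of each size and each independence number can be counted in time $(2^KRn)^{O(1)}$.*

*Proof.* The counts are at most $2^n$, so it suffices to compute them modulo each of the first $n+1$ primes. Fix such a prime $q$. A *summary* of $(P,m)$ is a function $\Lambda:2^P\to\mathbb F_q$, stored by its support, such that for all $T$ and $t$,

$$\sum_{S\subseteq P}\Lambda(S)\,[\alpha(S\cup T)=t]\;\equiv\sum_{S\subseteq P,\ |S|=m}[\alpha(S\cup T)=t]\pmod q.$$

For $|P|\le1$, summaries are immediate. Suppose that $P_1,P_2$ are disjoint and have summaries $\Lambda_{1,m}$ and $\Lambda_{2,m}$ for all $m$. Then

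$$\Lambda(S_1\cup S_2)=\sum_{m_1+m_2=m}\Lambda_{1,m_1}(S_1)\,\Lambda_{2,m_2}(S_2)$$

is a summary of $(P_1\cup P_2,m)$. To see this, use the defining property for $P_1$ with the outside set $S_2\cup T$, and then for $P_2$ with the outside set $S_1\cup T$.

When $|N(P)|\le K$, we can shrink a summary. By Gaussian elimination, choose a basis among the feature vectors of the sets in its support, and express $\sum_S\Lambda(S)\Phi(S)$ in that basis. The coefficients define a function with support of size at most $R$ and the same sum against every feature. Since $\Phi$ spans $\alpha(S\cup T)$, this function is again a summary.

Process a nice tree decomposition, with an empty root bag, from the leaves up. For a node $x$, let $P_x$ consist of the vertices that occur below $x$ but not in its bag. Then $N(P_x)$ lies in the bag. Each $P_x$ is empty, or is the set of its child with at most one vertex added, or is the disjoint union of the sets of its two children. We combine and shrink at every node, so no support exceeds $(n+1)R^2$. At the root we take $T=\emptyset$ and compute $\alpha(S)$ for the sets in the support, each in time $2^{O(K)}n^{O(1)}$. ∎

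**Arbitrary FD sets.** Here the standard finite-index argument applies (compare [BF01]). Let $Z=N(P)$. Define the *type* of $S$ to consist of $\alpha(S)$ and the numbers $\alpha(S\cup I)-\alpha(S)\in\{0,\dots,K\}$ for all $I\subseteq Z$. We have

$$\alpha(S\cup T)=\max_{I'}\Big(|I'|+\alpha\big(S\cup((T\cap Z)\setminus N(I'))\big)\Big),$$

where $I'$ ranges over the independent subsets of $T\setminus Z$. So the type and $T$ determine $\alpha(S\cup T)$. A type is computable in time $2^{O(K)}n^{O(1)}$. By (R1) and (R3), Lemma 5.7 applies with $R=(n+1)(K+1)^{2^K}$. This proves the upper bound of Theorem 5.1(3).

**A rank bound for matchings.** For simplifiable FD sets we use features that record only a small part of the type, and we let signed sums do the rest.

We need the Euler characteristic $\chi$ [Bar02, Section I.7]. It assigns an integer to every bounded subset of $\mathbb R^b$ that is defined by finitely many strict or weak linear inequalities. It is additive on finite disjoint unions, and it equals $1$ on every nonempty closed convex polytope.

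Write $\nu(w)$ for the maximum weight of a matching under edge weights $w$.

**Lemma 5.8.** *Let the edges of a bipartite graph $H$ be partitioned into $E_1$ and $E_2$. Let $B$ be a set of $b\ge1$ vertices that includes every vertex incident with both parts. Let $w_i$ range over $\{0,\dots,K\}^{E_i}$. There is an explicit list of at most*

$$\big(K(b+1)+1\big)^b\cdot2^b\,(Kb+1)$$

*$\{0,1\}$-valued functions of $w_1$ such that, for every $w_2$ and every integer $t$, the function $w_1\mapsto[\nu(w_1,w_2)-\nu(w_1)=t]$ is an integer combination of them.*

*Proof.* *A convex program.* Let $\Omega=[0,K]^B$, and extend each $y\in\Omega$ by zero outside $B$. Write $y(U)=\sum_{u\in U}y_u$, and define

$$g_i(y)=\max_{M\subseteq E_i\text{ a matching}}\big(w_i(M)-y(V(M))\big),\qquad h(y)=y(B)+g_1(y)+g_2(y).$$

The function $h$ is convex and piecewise linear. We claim that

$$\nu(w_1,w_2)=\min_{y\in\Omega}h(y).\tag{4}$$

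The two parts of any matching cover disjoint vertex sets, so $\nu(w_1,w_2)\le h(y)$ for every $y$. For the converse, Egerváry's theorem [Sch03, Chapter 17] gives $z\in[0,K]^{V(H)}$ with total $\nu(w_1,w_2)$ such that $z_u+z_v$ is at least the weight of $uv$, for every edge $uv$. Let $y=z|_B$. Then $g_i(y)$ is at most the sum of $z$ over the vertices of $E_i$ outside $B$. These two vertex sets are disjoint, so $h(y)\le\nu(w_1,w_2)$.

*Cells.* For $u\in B$, put $x_u=y_u$ if $u$ is on the left side and $x_u=-y_u$ if it is on the right. Add a coordinate $x_*=0$. Two points of $\Omega$ lie in the same *cell* if every expression $x_u-x_v-j$, with $u,v\in B\cup\{*\}$ and $j\in\mathbb Z$, has the same sign at both. Here zero counts as a sign.

A cell is determined by the integer parts of the coordinates and the order, with ties, of their fractional parts. Hence every cell $\sigma$ contains a point $y_\sigma$ whose coordinates are multiples of $1/(b+1)$. So there are at most $(K(b+1)+1)^b$ cells, and we can list them.

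We claim that a matching $M$ that attains $g_1(y_\sigma)$ attains $g_1$ on all of $\sigma$. Otherwise some $M'$ is better at a point $y\in\sigma$. The improvement is a sum over the components of $M\triangle M'$, so switching $M$ along a single component $L$ improves it at $y$. The change in value has one of three forms.

- If $L$ is a cycle, it is an integer constant.
- If $L$ is a path of odd length, its ends $u,v$ are on opposite sides, and the change is an integer constant plus $\pm(y_u+y_v)$.
- If $L$ is a path of even length, its ends $u,v$ are on the same side, and the change is an integer constant plus $\pm(y_u-y_v)$.

In both path cases the variable term is $\pm(x_u-x_v)$, where an end outside $B$ is read as $*$. So the change has constant sign on $\sigma$, and it is positive at $y_\sigma$ as well. This contradicts the choice of $M$.

*The list.* Find such a matching $M$ with a fixed polynomial-time algorithm, and set

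$$\tau_\sigma(w_1)=(U,j),\qquad\text{where } U=V(M)\cap B\text{ and } j=\nu(w_1)-w_1(M).$$

We have $0\le j\le Kb$, because $w_1(M)\ge g_1(y_\sigma)\ge\nu(w_1)-Kb$. The list consists of the functions $[\tau_\sigma(w_1)=(U,j)]$ for all $\sigma$, $U$ and $j$.

By the claim, $h(y)-\nu(w_1)=y(B\setminus U)-j+g_2(y)$ throughout $\sigma$. The set $\{y\in\Omega:h(y)-\nu(w_1)\le t\}$ is a closed convex polytope. By (4), it is nonempty exactly when $\nu(w_1,w_2)-\nu(w_1)\le t$. Computing its Euler characteristic cell by cell gives

$$[\nu(w_1,w_2)-\nu(w_1)\le t]=\sum_{\sigma,U,j}[\tau_\sigma(w_1)=(U,j)]\cdot\chi\big(\{y\in\sigma:\ y(B\setminus U)-j+g_2(y)\le t\}\big).$$

The Euler characteristics on the right do not depend on $w_1$. Subtracting the identity for $t-1$ completes the proof. ∎

The algorithm of Lemma 5.7 needs only the existence of these coefficients, and never computes them.

**Simplifiable FD sets.** We next state the structure behind the repair algorithm of [LKR20] in terms of graphs.

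A graph has *depth* $0$ if it has no edges. It has *depth* $d$ if its vertices can be partitioned into nonempty *parts* $V_e$, indexed by the edges of a simple bipartite graph $H$, with two properties:

- Every part induces a graph of depth $d-1$.
- For $e\ne e'$, all edges between $V_e$ and $V_{e'}$ are present if $e$ and $e'$ share a vertex, and none is present otherwise.

If $\Delta$ is simplifiable in $d$ steps, then its conflict graphs have depth $d$, and the partitions are computable in polynomial time. Indeed, let $(X,Y)$ be the first removable pair. Let $H$ have the $X$-values on the left and the $Y$-values on the right, and put each fact $g$ in the part of the edge $(g[X],g[Y])$. Facts that agree on exactly one of $X$ and $Y$ conflict, since $\Delta$ entails $X\to Y$ and $Y\to X$. Facts that agree on neither do not conflict. Facts that agree on both conflict exactly when they do under $\Delta-XY$.

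**Lemma 5.9.** *For every $d$ there is a constant $c_d$ with the following property. Let $K\ge 2$, let $G$ have depth $d$ and treewidth less than $K$, and let $\kappa=|N(P)|\le K$. Then*

$$\gamma(S,T)=\alpha(S\cup T)-\alpha(S)$$

*is spanned by an explicit list of at most $K^{c_d\kappa}$ features.*

*Proof.* We use induction on $d$. If $\kappa=0$, which covers $d=0$, then $\gamma=\alpha(T)$ and the constant feature suffices. So let $Z=N(P)$ be nonempty. If $e$ shares no vertex with another edge of $H$ and $V_e$ misses $Z$, then $V_e$ only adds $\alpha(T\cap V_e)$ to $\gamma$. By (R1) we may discard all such parts.

*Few parts are split.* Let $B$ be the set of ends of the edges whose parts meet $Z$. Then $|B|\le2\kappa$. Let $E_1$ consist of the edges with $V_e\subseteq P$, and let $E_2$ consist of the others. If $e\in E_1$ and $e'\in E_2$ share a vertex, then $V_{e'}\cap Q\subseteq Z$, so the shared vertex lies in $B$.

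Call $e$ *mixed* if $V_e$ meets both $P$ and $Q$. Suppose that two edges share a vertex and both their parts miss $Z$. The complete bipartite graph between these parts is connected and has no edge from $P$ to $Q$, so neither edge is mixed. It follows that the mixed edges whose parts miss $Z$ are pairwise disjoint, and that each of them has an end in $B$. Hence there are at most $\kappa+2\kappa=3\kappa$ mixed edges.

*Weights can be capped.* Put

$$a_e=\alpha(S\cap V_e),\qquad w_e=\alpha((S\cup T)\cap V_e),\qquad \gamma_e=w_e-a_e,\qquad \bar w_e=\min(w_e,K).$$

Then $\alpha(S\cup T)=\nu(w)$. A graph of treewidth less than $K$ has no complete bipartite subgraph with $K$ vertices on each side. So if $w_e\ge K$, then the parts of the edges adjacent to $e$ have fewer than $K$ vertices in total. Such an edge $e$ belongs to every maximum-weight matching, under $w$ and under $\bar w$. Therefore

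$$\alpha(S\cup T)=\nu(\bar w)+\sum_e(w_e-\bar w_e).\tag{5}$$

*Combining the features.* Let $\zeta(S,T)$ be the tuple of the pairs $(\gamma_e,\min(a_e,K))$ over the mixed edges $e$. Apply the induction hypothesis to $G[V_e]$ and $P\cap V_e$, whose neighborhood in $G[V_e]$ lies in $Z\cap V_e$. The sizes of these neighborhoods sum to at most $\kappa$. By (R2) and (R3), $\zeta$ is spanned by a list $\Phi_1$ of length at most $K^{c_{d-1}\kappa}(K+1)^{3\kappa}$.

The weights $\bar w|_{E_1}$ depend only on $S$. So Lemma 5.8 gives a list $\Phi_2$ of features, and its length is $K^{O(\kappa)}$. The weights $\bar w|_{E_2}$ are determined by $\zeta$ and $T$, because $\bar w_e=\min(\min(a_e,K)+\gamma_e,K)$ for mixed $e$.

Let $\delta=\nu(\bar w)-\nu(\bar w|_{E_1})$. Fix $T$ and a value $z$ of $\zeta$, and let $w_2$ be the weights on $E_2$ that they determine. As functions of $S$,

$$[\zeta=z]\cdot[\delta=t]=[\zeta=z]\cdot\big[\nu(\bar w|_{E_1},w_2)-\nu(\bar w|_{E_1})=t\big].$$

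Hence $\Phi_1\Phi_2$ spans $(\zeta,\delta)$.

By (5) we can write $\alpha(S\cup T)=A(S)+F(S,T)$, where

$$A(S)=\nu(\bar w|_{E_1})+\sum_{e\in E_1}(w_e-\bar w_e)+\sum_{e\in E_2}a_e,\qquad F(S,T)=\delta+\sum_{e\in E_2}(\gamma_e-\bar w_e).$$

The function $F$ is determined by $\zeta$, $\delta$ and $T$, and we have $\gamma(S,T)=F(S,T)-F(S,\emptyset)$. By (R1) and (R2), the list $(\Phi_1\Phi_2)(\Phi_1\Phi_2)$ spans $\gamma$. Its length is at most $K^{c_d\kappa}$ with $c_d=2c_{d-1}+O(1)$. It is explicit because the numbers $a_e$ can be computed in polynomial time by nested maximum-weight matchings. ∎

For a simplifiable $\Delta$, the depth $d$ is a constant. Multiplying the list of Lemma 5.9 by the $n+1$ features $[\alpha(S)=j]$ gives a list that spans $\alpha(S\cup T)$. Lemma 5.7 then applies with $R=(n+1)K^{c_dK}$, and the running time is $2^{O(k\log k)}n^{O(1)}$. Together with Propositions 5.4 and 5.6, this completes the proof of Theorem 5.1.

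### 5.5. Generalization to Multiple Relations

FDs create no conflicts across relations, and $\mathcal I_{\mathsf R}$ is the sum of its values on the individual relations. So the Shapley value of a fact equals its Shapley value within its own relation. For a schema with several relations, Theorem 5.1 therefore holds with the highest of the three cases that occurs among them.

## 6. Conclusions

Under ETH, we determined the optimal dependence on the treewidth of the conflict graph for the exact Shapley value, up to constant factors in the top exponent. The classification covers every FD set and the five measures of [LK22]. For the cost of a cardinality repair, the lhs chain and simplifiability separate three levels of complexity. In particular, simplifiable FD sets admit polynomial time up to treewidth $O(\log n/\log\log n)$.

Several questions remain. We have not classified the problem by the treewidth of the Gaifman graph of the database, which can be small even when the conflict graph has large cliques. The constant $c_d$ in Lemma 5.9 is exponential in the number of simplification steps, and we do not know whether this is necessary. Finally, our algorithms also compute the Banzhaf index, since they sum the measure over the subsets of each size. Our lower bounds for $\mathcal I_{\mathsf R}$ use the integral form of the Shapley value and do not cover that index.
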